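# Model Complexity Is Paid Once: Sharp Generalization Bounds for Dimension-wise Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Data annotated along several dimensions falls into many overlapping groups. The main generalization theorem for Dimension-wise DRO bounds the risk of every group with no term for model complexity, and it is false as stated. Standard valid bounds charge the whole complexity $d$ to every group. We show that it need only be paid once. For any bounded loss and any training algorithm, the complexity-free bound holds on all groups after the loss is discounted by a single function of quadratic cost $O(d)$. For pairwise independent dimensions, all but $O(d)$ groups therefore pay only the pooled rate $\sqrt{d/n}$ for the model, however many groups and dimensions there are. A one-pass refit extends this guarantee to convex problems in infinite dimension, with small-loss rates and no additional logarithms. Lower bounds show that both the shared term and the per-group term are necessary up to constants.

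## 1 Introduction

A medical image has a modality, an anatomical region and a task label, and a useful model must perform well on every value of each attribute. Anonymous (2027) adapts Group DRO (Sagawa et al., 2020) to $K$ such dimensions. Their Theorem 3.1 asserts that, for losses in $[0,1]$, the trained model satisfies with probability $1-\delta$

$$\max_g L_g(\theta_T)\le \hat F(\theta_T)+\frac{\log K}{\tau}+\max_k\sqrt{\frac{\log(2KG_k/\delta)}{2n^{(k)}_{\min}}}.\tag{1}$$

Here $\hat F$ is a weighted sum of KL-smoothed training risks, $\tau$ grows like $\log T$, and dimension $k$ has $G_k$ groups, each with at least $n^{(k)}_{\min}$ samples.

Inequality (1) fails for two reasons. First, smoothing underestimates the maximum. If $K=1$ and two groups have constant losses $0$ and $1$, then $\hat F=\rho\log\frac{1+e^{1/\rho}}2<1$ for a uniform reference, while the other terms vanish as the sample grows. Second, the proof applies Hoeffding's inequality to a data-dependent model. Take the loss $(\theta_j-y)^2/4$, with $j$ uniform on a very large set and $y$ a random sign. Training drives the empirical loss to zero, although every model has risk at least $1/4$. Some complexity term is needed, and we ask how much of (1) survives it.

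Earlier guarantees are of two kinds. *Uniform-convergence* results control all models at once. Tosh and Hsu (2022, Theorem 1) obtain a gap of order $\sqrt{(d+\log(m/\delta))/n_g}$ on each of $m$ overlapping groups, where $d$ is a log growth function and $n_g$ is the group's sample size. Cousins et al. (2024) use the other groups to localize the class. Closest to our work, Mohri et al. (2019) bound the gap on mixtures of disjoint groups. Applied to all mixtures, their result gives by duality $\sum_g n_g(\text{gap}_g)_+^2=\tilde O(d+m)$.

*Online* methods avoid uniform convergence. For convex losses, Zhang et al. (2024) obtain excess risk $O(\sqrt{(d+\log m)/n_g})$ for equal group sizes, where $d$ is the squared product of Lipschitz constant and radius. For unequal sizes they obtain $O((n_{\min}^{-1}+n_g^{-1/2})\log m)$ relative to a reweighted objective. Sample complexity additive in $d$ and $m$ is known when the learner adaptively chooses which group to sample (Haghtalab et al., 2022; Soma et al., 2022). Recent multi-group results (Okoroafor, 2026; Sun et al., 2026) address a different problem, with a separate comparator for each group and predictors that use group membership.

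For a fixed sample, these guarantees either repeat a complexity term in every group or have a joint budget that grows with $m$. Our joint budget does not depend on the groups at all. The contributions are as follows.

- For any bounded loss and any training algorithm, we prove a complexity-free bound on all overlapping groups, up to one shared discount (Theorem 3.1 and Corollary 3.3).
- We extend it to classes with bounded online regret, where uniform convergence can fail (Theorem 3.2).
- We show that every admissible way of spreading the shared cost occurs, and that the per-group term is also necessary (Theorem 3.4).

The proofs borrow several ideas. A typical set enlarged by a Euclidean ball is the geometry of Talagrand's (1995) convex-distance inequality. We use offset symmetrization (Liang et al., 2015), Maurey's random rounding (Pisier, 1981), the Prod update (Cesa-Bianchi et al., 2007), online-to-batch conversion (Cesa-Bianchi et al., 2004), and the self-bounding argument of Srebro et al. (2010). Tuning one learning rate per group on a separate sample follows Tosh and Hsu (2022).

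## 2 Preliminaries

### 2.1 Groups and Risks

Let $z_1,\dots,z_n$ be i.i.d. from $P$, and let $\ell:\Theta\times\mathcal Z\to[0,1]$. For a distribution $\mu$ on $\Theta$, write $\ell(\mu;z)=\mathbb E_{\theta\sim\mu}\ell(\theta;z)$. Suprema over $\Theta$ are assumed measurable.

Each dimension partitions $\mathcal Z$ into $G_k\ge2$ *marginal groups* of positive probability. The common refinement of these partitions is the finite set $\mathcal C$ of *cells*. Let $\mathcal G$ be any family of unions of cells with $p_g=P(g)>0$. Put

$$N_g=np_g,\qquad L_g(\theta)=\mathbb E[\ell(\theta;z)\mid z\in g],\qquad v^*=\inf_\theta\max_{g\in\mathcal G}L_g(\theta).$$

Let $n_g$ be the number of samples in $g$, and let $\hat L_g(\theta)$ be their average loss, with $\hat L_g=0$ if $n_g=0$.

Fix $0<\delta\le1/10$ and numbers $\kappa_g$ satisfying

$$\sum_{g\in\mathcal G}e^{-\kappa_g}\le\delta.\tag{2}$$

For marginal groups one can take $\kappa_g=\log(KG_k/\delta)$. To cover all intersections, assign $\log(1/\delta)+s\log(2\sum_kG_k)$ to an intersection of $s$ marginal groups.

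### 2.2 Dependence Between Dimensions

For dimensions $k\ne j$, let

$$\chi_{kj}^2=\sum_{g,g'}\frac{(P(g\cap g')-p_gp_{g'})^2}{p_gp_{g'}},$$

where $g$ and $g'$ range over their marginal groups. In terms of the population Cramér's V, $\chi_{kj}=V_{kj}\sqrt{\min(G_k,G_j)-1}$. Define

$$\Lambda=1+\max_k\sum_{j\ne k}\chi_{kj}.$$

Pairwise independent dimensions have $\Lambda=1$.

### 2.3 Two Measures of Model Complexity

**Covering complexity.** Let $e^{d_n}$ be the least integer such that, on any $2n$ points, the loss vectors of $\Theta$ have a sup-norm $1/n$-cover of that size in $[0,1]^{2n}$. A possibly nonconvex $\Gamma$-Lipschitz loss on a ball of radius $R$ in $\mathbb R^J$ has $d_n\le J\log(1+2n\Gamma R)$. The zero-one loss of a class of VC dimension $J$ has $d_n\le J\log(2n+1)$.

**Regret complexity.** The class has regret complexity at most $d$ if a deterministic online rule does the following. On every sequence $(\omega_t,z_t)\in[0,1]\times\mathcal Z$, it chooses $\mu_t$ from the first $t-1$ pairs so that

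$$\sum_t\frac{\omega_t}{1+\omega_t}\,\ell(\mu_t;z_t)\le\sum_t\omega_t\,\ell(\theta;z_t)+d\qquad\text{for all }\theta\in\Theta.\tag{3}$$

Suppose that $\Theta$ is a closed convex subset of a Hilbert space, within distance $R$ of some $\theta_1\in\Theta$. If $\ell(\cdot;z)$ is convex, nonnegative and $L_\ell$-smooth on the whole space, gradient descent gives $d=L_\ell R^2$. If $\ell$ is convex and $\Gamma$-Lipschitz, the shifted loss $(1+\ell)/2$ has $d=\Gamma^2R^2/4$ (Lemma A.4). Uniform convergence can fail in infinite-dimensional convex problems (Shalev-Shwartz et al., 2010).

## 3 Method

### 3.1 Discounted Group Risk

A *discount* is a function $r:\mathcal Z\to[0,1]$ that is constant on cells. For a model or mixture $\theta$, define

$$L_g^r(\theta)=\mathbb E[(1-r(z))\,\ell(\theta;z)\mid z\in g],\qquad \operatorname{cost}(r,\theta)=n\,\mathbb E[r(z)^2\ell(\theta;z)].$$

The *charge* to group $g$ is $e_g=L_g(\theta)-L_g^r(\theta)$. We will bound $L_g^r$ with no reference to model complexity. All charges come from the same function $r$, so a bound on its cost constrains them jointly.

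### 3.2 Refitting to a Training Level

Define the *training level*

$$\hat v(\theta)=\max_{g:\,n_g>0}\Big(\sqrt{\hat L_g(\theta)}-2\sqrt{\kappa_g/n_g}\Big)_+^2,$$

with an empty maximum equal to zero. It never exceeds the worst-group training risk. Moreover, $\inf_\theta\hat v(\theta)\le v^*$ with probability at least $1-2\delta$ (Lemma A.5). For convex losses, the sublevel sets of $\hat v$ are convex.

Algorithm 1 takes any trained model, however overfitted, and uses a second sample to build a predictor that attains its training level on the population.

> **Algorithm 1: Refit**
>
> **Input:** a model $\theta_T$ trained on the first sample, fresh samples $z'_1,\dots,z'_n$, and an online rule satisfying (3).
>
> Set $\Delta=d+\log(1/\delta)$. For each group $g$, set
> $$b_g=\big(\sqrt{\hat v(\theta_T)n_g}+4\sqrt{\kappa_g}\big)^2,\qquad \eta_g=\sqrt{\kappa_g/b_g},\qquad h_{0,g}=\Delta e^{-\kappa_g}.$$
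>
> **For** $t=1,\dots,n$:
>
> 1. Obtain $\mu_t$ from the online rule.
> 2. Set $a_{t,g}=\eta_gh_{t-1,g}/(1+\eta_gb_g/n)$ and $W_t=\sum_ga_{t,g}\mathbf 1_g$.
> 3. With $f_t(z)=\ell(\mu_t;z)/(1+6W_t(z))$, update
> $$h_{t,g}=h_{t-1,g}\,\frac{1+\eta_g\mathbf 1_g(z'_t)f_t(z'_t)}{1+\eta_gb_g/n}.$$
> 4. Give the online rule $z'_t$ with weight $\omega_t=W_t(z'_t)/(1+2W_t(z'_t))$.
>
> **Return** $\bar\mu=\frac1n\sum_t\mu_t$.

The algorithm never enumerates cells. Because the decay of $h_{t,g}$ can be applied lazily, each step touches only the groups containing $z'_t$. The output needs no group labels at test time.

### 3.3 Theoretical Guarantees

**How much of the complexity-free bound is true?** Its statistical term is correct up to a constant once a single discount is allowed.

**Theorem 3.1 (Generalization Bound).** *With probability at least $1-3\delta$, every $\theta\in\Theta$ has a discount $r$ with $\operatorname{cost}(r,\theta)\le12(d_n+2)$ such that*

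$$L_g^r(\theta)\le\hat L_g(\theta)+6\sqrt{\frac{\kappa_g}{N_g}}\qquad\text{for all }g\in\mathcal G.$$

The theorem applies to any trained model, including that of Dimension-wise DRO. Each group appears with its own size and its own training risk.

To recover the form of (1), let $\hat L^{(k)}=\rho_k\log\sum_g\pi^{(k)}_{0,g}e^{\hat L_g/\rho_k}$. Evaluate $\hat F=\sum_kw_k\hat L^{(k)}$ at $w_k\propto e^{\tau\hat L^{(k)}}$, for any $\tau>0$. Every group $g$ of dimension $k$ then satisfies

$$\hat L_g\le\hat F+\frac{\log K}\tau+\rho_k\log\frac1{\pi^{(k)}_{0,g}}.$$

This holds because $\hat L^{(k)}\ge\hat L_g+\rho_k\log\pi^{(k)}_{0,g}$, while $\tau^{-1}\log\sum_ke^{\tau\hat L^{(k)}}$ equals $\hat F$ plus $\tau^{-1}$ times the entropy of $w$.

**Is uniform convergence needed?** After one refit, regret complexity is enough.

**Theorem 3.2 (Dimension-Free Bound).** *Assume (3), and let $\theta_T$ be any function of the first sample. With probability at least $1-7\delta$, the output of Algorithm 1 has a discount $r$ with $\operatorname{cost}(r,\bar\mu)\le288(d+\log(1/\delta))$ such that*

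$$\sqrt{L_g^r(\bar\mu)}\le\sqrt{\hat v(\theta_T)}+7\sqrt{\frac{\kappa_g}{N_g}}\qquad\text{for all }g\in\mathcal G.$$

*For convex losses, the same holds for the mean of $\bar\mu$. If $\theta_T$ minimizes $\hat v$, then $\hat v(\theta_T)$ can be replaced by $v^*$, with probability at least $1-9\delta$.*

In the last case, the discounted excess risk is $O(\sqrt{v^*\kappa_g/N_g}+\kappa_g/N_g)$.

**Which groups pay for the model?** The following consequences apply to both theorems.

**Corollary 3.3 (Sharing the Cost).** *If a discount has cost at most $B$, its charges satisfy the following.*

*(a) For any pairwise disjoint groups, $\sum_gN_ge_g^2\le\sum_gN_ge_g^2/L_g\le B$, with $0/0=0$.*

*(b) Summing over the marginal groups of all $K$ dimensions,*

$$\sum_gN_g\Big(e_g-\sqrt{B/n}\Big)_+^2\le\Lambda B.$$

*(c) For every mixture $Q=\sum_gq_gP(\cdot\mid g)$,*

$$\sum_gq_ge_g\le\sqrt{\frac{B\,(1+\chi^2(Q\|P))}{n}}.$$

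Part (a) with one group gives $e_g\le\sqrt{B/N_g}$, the usual complexity term. No group pays more than this, and most pay much less. In each dimension, at most $B/\min_g\kappa_g$ groups have a charge above the statistical term $\sqrt{\kappa_g/N_g}$.

By (b), at most $\Lambda B/\min_g\kappa_g$ groups *across all dimensions* have a charge above $\sqrt{B/n}+\sqrt{\kappa_g/N_g}$. This gives a statistical reason to prefer dimensions with small Cramér's V.

For a concrete comparison, take a convex problem from Section 2.3 with $m$ equally likely disjoint groups, and refit a minimizer of $\hat v$. With probability $1-O(\delta)$,

$$\frac1m\sum_g(L_g-v^*)_+^2=O\Big(\frac{d+m\log(m/\delta)}n\Big).$$

Giving every group its optimal stand-alone rate yields only $O(m(d+\log(m/\delta))/n)$. The gain is a factor $\min(m,d)$ up to logarithms, and the same predictor keeps the stand-alone guarantee on every group.

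**Can either term be reduced?** The lower bounds use $\Theta=[-1,1]^J$ and one bounded, convex, smooth, Lipschitz loss with regret complexity at most $d=J/8$. The estimator sees $n$ samples, may be randomized, and may know the cell probabilities.

**Theorem 3.4 (Lower Bounds).** *Fix the cell probabilities and $v\in(0,1/4]$.*

*(a) Let $\mathcal G$ be arbitrary, and let $\gamma:\mathcal C\to[0,1/2]$ satisfy $nv\,\mathbb E\gamma^2\le d/2$. For every estimator there is a distribution with $v^*=v$ under which, with probability at least $1/7$,*

$$L_g(\hat\theta)\ge v^*+\frac v8\,\mathbb E[\gamma\mid g]\qquad\text{simultaneously for all }g\in\mathcal G.$$

*(b) Let $J=1$, and let $\mathcal G$ consist of the marginal groups of pairwise independent dimensions, with all $p_g\le1/2$. Let $0<\varepsilon_g\le v/9$ and $\delta\le1/256$. Suppose that, whenever $v^*\le v$, an estimator achieves $L_g(\hat\theta)\le v+\varepsilon_g$ for all $g$ with probability at least $1-\delta$. Then $\kappa_g=648N_g\varepsilon_g^2/v$ satisfies (2).*

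In the instances for (a), all cell risks lie in $[v,2v]$. Viewed as a discount, $\gamma$ thus has cost of order $nv\,\mathbb E\gamma^2$ and charges of order $v\,\mathbb E[\gamma\mid g]$. So every discount within the budget is forced by some instance, up to constants. Part (b) shows that condition (2) is needed even for a one-parameter model. Both parts concern excess risks of order at most $v$. All proofs are in Appendix A.

## 4 Conclusion

Model complexity cannot be removed from worst-group generalization, but it enters through a single budget shared by all groups, dimensions and intersections. The bounds limit how many groups pay a large share without identifying those groups. The results are statistical: they do not address the stationarity rate of Anonymous (2027), and comparison with $v^*$ requires minimizing the training level, which can be hard for nonconvex losses.

## References

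- Anonymous (2027). Dimension-wise distributionally robust optimization for multimodal learning via adaptive aggregation. ICLR submission.
- N. Cesa-Bianchi, A. Conconi, C. Gentile (2004). On the generalization ability of on-line learning algorithms. *IEEE Trans. Inf. Theory*.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- C. Cousins, I. E. Kumar, S. Venkatasubramanian (2024). To pool or not to pool: Analyzing the regularizing effects of group-fair training on shared models. arXiv:2402.18803.
- N. Haghtalab, M. Jordan, E. Zhao (2022). On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*.
- T. Liang, A. Rakhlin, K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- M. Mohri, G. Sivek, A. T. Suresh (2019). Agnostic federated learning. *ICML*.
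- P. Okoroafor (2026). Sample-optimal multi-group learning with an ERM oracle. arXiv:2610.15916.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang (2020). Distributionally robust neural networks. *ICLR*.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.*
- T. Soma, K. Gatmiry, S. Gupta, S. Jegelka (2022). Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669.
- N. Srebro, K. Sridharan, A. Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- H. Sun, E. Chzhen, L. Ganassali, G. Stoltz (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.
- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
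- C. Tosh, D. Hsu (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *ICML*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- L. Zhang, H. Bai, P. Zhao, T. Yang, Z.-H. Zhou (2024). Stochastic approximation approaches to group distributionally robust optimization and beyond. arXiv:2302.09267.

## A Theoretical Analysis

Sections A.1 and A.2 collect the tools. Sections A.3–A.6 prove the four results in order.

### A.1 Problem Setup

Write $P[f]=\int f\,dP$, holding fixed any past data on which $f$ depends. For each cell $c$, define

$$x_c(\theta)=nP[\mathbf 1_c\,\ell(\theta;\cdot)],\qquad \hat x_c(\theta)=\sum_{i:\,z_i\in c}\ell(\theta;z_i).$$

For $x\in\mathbb R^{\mathcal C}$, put $x[g]=\sum_{c\subseteq g}x_c$. For $a\in\mathbb R_+^{\mathcal G}$, put $w_a=\sum_ga_g\mathbf 1_g$. Then $\langle x,w_a\rangle=\sum_ga_g\,x[g]$.

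For $s>0$ and $w\ge0$, let $\phi_s(w)=w/(1+sw)$. These maps satisfy $\phi_s\circ\phi_{s'}=\phi_{s+s'}$. For $l\in[0,1]$,

$$e^{-wl}\le\frac1{1+wl}\le1-\phi_1(w)l,\qquad e^{\phi_1(w)l}\le1+wl.\tag{4}$$

The last inequality follows from $\log(1+wl)\ge wl/(1+wl)\ge\phi_1(w)l$.

**Lemma A.1 (Concentration).** *Let the functions $w_t\ge0$ and $f_t\in[0,1]$ be determined by $z_1,\dots,z_{t-1}$. For $u>0$, each of the following holds with probability at least $1-e^{-u}$:*

$$\sum_tP[\phi_1(w_t)f_t]\le\sum_t\log\big(1+(w_tf_t)(z_t)\big)+u\le\sum_t(w_tf_t)(z_t)+u,\tag{5}$$

$$\sum_t(\phi_1(w_t)f_t)(z_t)\le\sum_tP[w_tf_t]+u.\tag{6}$$

*For fixed $f\in[0,1]$, let $X=\sum_tf(z_t)$ and $\bar X=nP[f]$. Each of $\sqrt X\le\sqrt{\bar X}+\sqrt u$ and $\sqrt{\bar X}\le\sqrt X+\sqrt u$ also holds with probability at least $1-e^{-u}$.*

*Proof.* By (4), both

$$\frac{e^{P[\phi_1(w_t)f_t]}}{1+(w_tf_t)(z_t)}\qquad\text{and}\qquad e^{(\phi_1(w_t)f_t)(z_t)-P[w_tf_t]}$$

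have conditional mean at most one. Markov's inequality for their products over $t$ gives (5) and (6). For the last two claims, use $w=\sqrt{u/\bar X}$ in (6) and $w=\sqrt u/(\sqrt{\bar X}-\sqrt u)$ in (5). The excluded cases, $\bar X=0$ and $\bar X\le u$ respectively, are trivial. □

In particular, the *count event*

$$|\sqrt{n_g}-\sqrt{N_g}|\le\sqrt{\kappa_g}\qquad\text{for all }g\tag{7}$$

has probability at least $1-2\delta$. Each of its two sides fails with probability at most $\delta$.

### A.2 Closed Form of the Discount

For $x\in\mathbb R_+^{\mathcal C}$ and $b\in(0,\infty)^{\mathcal G}$, define

$$D_s(x,b)=\sup_{a\ge0}\big\{\langle x,\phi_s(w_a)\rangle-\langle a,b\rangle\big\}.$$

Substituting $a/s$ for $a$ shows that $D_s=D_1/s$. The function $D_s$ is nonincreasing in $b$. It is Lipschitz in $x$ because $\phi_s$ is bounded.

**Lemma A.2 (Duality).** *There is $r\in[0,1]^{\mathcal C}$ such that $\sum_cr_c^2x_c\le4D_1(x,b)$ and $\sum_{c\subseteq g}(1-r_c)x_c\le b_g$ for all $g$.*

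*Proof.* Since $\phi_1$ is bounded and $b>0$, the supremum is attained at some $a$. Write $w=w_a$. First-order optimality gives

$$\sum_{c\subseteq g}\frac{x_c}{(1+w_c)^2}\le b_g,$$

with equality when $a_g>0$. Hence $\langle a,b\rangle=\sum_cx_cw_c/(1+w_c)^2$, and so $D_1(x,b)=\sum_cx_c\phi_1(w_c)^2$.

Set $1-r_c=(1+w_c)^{-2}=(1-\phi_1(w_c))^2$. The group constraints hold, and $r_c\le2\phi_1(w_c)$ gives the cost bound. □

### A.3 Generalization Bound

We first treat one weight function, and then pass to all nonnegative combinations of groups.

**Lemma A.3 (One Weight Function).** *For every fixed $w\in\mathbb R_+^{\mathcal C}$,*

$$\mathbb E\exp\Big(\sup_\theta\big\{\langle x(\theta),\phi_3(w)\rangle-\langle\hat x(\theta),w\rangle\big\}\Big)\le e^{d_n+2}.$$

*Proof.* Put $\omega=\phi_1(w)\le\min(w,1)$, so that $\phi_3(w)=\phi_2(\omega)$. Let $\tilde z_1,\dots,\tilde z_n$ be an independent sample. By Jensen's inequality, the left side is at most

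$$\mathbb E\exp\Big(\sup_\theta\sum_i\big[\phi_2(\omega(\tilde z_i))\,\ell(\theta;\tilde z_i)-\omega(z_i)\,\ell(\theta;z_i)\big]\Big).$$

This expectation is unchanged if each pair $(z_i,\tilde z_i)$ is swapped independently with probability $1/2$. Fix the $2n$ points and a $1/n$-cover of their loss vectors. Passing to the cover increases the supremum by at most $2$.

Consider one cover element and one pair, with loss values $l,\tilde l$ and weights $\omega,\tilde\omega$. Put $A=\phi_1(\omega)l$ and $\tilde A=\phi_1(\tilde\omega)\tilde l$. By (4), this pair's exponential factor, averaged over the swap, is at most

$$\tfrac12\big[(1+\tilde A)(1-A)+(1+A)(1-\tilde A)\big]=1-A\tilde A\le1.$$

Multiply over the pairs and sum over the at most $e^{d_n}$ cover elements. □

*Proof of Theorem 3.1.*

**Step 1: A union bound over a lattice.** Put $\zeta_g=\sqrt{\kappa_g/(3N_g)}$. For $\xi\in\mathbb Z_{\ge0}^{\mathcal G}$, let $W_\xi=\sum_g\xi_g\zeta_g\mathbf 1_g$. By (2),

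$$\sum_{\xi\ne0}e^{-\langle\xi,\kappa\rangle}=\prod_g(1-e^{-\kappa_g})^{-1}-1\le\frac{\delta}{1-\delta}\le2\delta.$$

Lemma A.3 and Markov's inequality show that, with probability at least $1-2\delta$,

$$\langle x(\theta),\phi_3(W_\xi)\rangle\le\langle\hat x(\theta),W_\xi\rangle+\langle\xi,\kappa\rangle+d_n+2\qquad\text{for all }\theta,\xi.\tag{8}$$

The case $\xi=0$ holds trivially.

**Step 2: Random rounding.** Fix a sample satisfying (8), a model $\theta$, and any $a\ge0$. Let the $\xi_g$ be independent Poisson variables with means $a_g/\zeta_g$. In each cell, $W_\xi$ has mean $w_a$ and variance $\sum_ga_g\zeta_g\mathbf 1_g$. Since $\phi_3''\ge-6$ on $[0,\infty)$,

$$\mathbb E_\xi\,\phi_3(W_\xi)\ge\phi_3(w_a)-3\sum_ga_g\zeta_g\mathbf 1_g.$$

Averaging (8) over $\xi$ and using $x(\theta)[g]\le N_g$ gives

$$\langle x(\theta),\phi_3(w_a)\rangle\le\sum_ga_g\Big(\hat x(\theta)[g]+3\zeta_gN_g+\frac{\kappa_g}{\zeta_g}\Big)+d_n+2.$$

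Thus $D_3(x(\theta),b)\le d_n+2$ for $b_g=n_g\hat L_g(\theta)+2\sqrt{3\kappa_gN_g}$.

**Step 3: Extract the discount.** Write $t_g=\sqrt{\kappa_g/N_g}$. Since $D_1=3D_3$, Lemma A.2 gives a discount of cost at most $12(d_n+2)$ with

$$L_g^r\le\frac{n_g}{N_g}\hat L_g+2\sqrt3\,t_g.$$

Outside a further event of probability $\delta$, we have $n_g/N_g\le(1+t_g)^2$ for all $g$. If $t_g\le1/6$, then

$$L_g^r\le\hat L_g+\big(2+\tfrac16+2\sqrt3\big)t_g\le\hat L_g+6t_g.$$

If $t_g>1/6$, the claim follows from $L_g^r\le1$. □

### A.4 Dimension-Free Bound

**Lemma A.4 (Convex Losses).** *The regret complexities stated in Section 2.3 hold.*

*Proof.* Nonnegativity at $\theta-\nabla\ell/L_\ell$ and smoothness give $\|\nabla\ell\|^2\le2L_\ell\ell$. Take projected gradient steps of size $\omega_t/(2L_\ell)$. By convexity, for every $\theta\in\Theta$,

$$\omega_t\big(\ell(\theta_t;z_t)-\ell(\theta;z_t)\big)\le L_\ell\big(\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2\big)+\tfrac12\omega_t^2\,\ell(\theta_t;z_t).$$

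Sum over $t$ and use $\omega-\omega^2/2\ge\phi_1(\omega)$ on $[0,1]$.

In the Lipschitz case, $\tilde\ell=(1+\ell)/2$ has subgradients of squared norm at most $\Gamma^2/4\le2(\Gamma^2/4)\tilde\ell$. The same argument applies with $\Gamma^2/4$ in place of $L_\ell$. □

**Lemma A.5 (The Level Is Not Too High).** *With probability at least $1-2\delta$, $\inf_\theta\hat v(\theta)\le v^*$.*

*Proof.* Fix $\theta$ and let $v=\max_gL_g(\theta)\le1$. By Lemma A.1, with probability at least $1-2\delta$, every $g$ satisfies

$$\sqrt{n_g\hat L_g(\theta)}\le\sqrt{vN_g}+\sqrt{\kappa_g}\le\sqrt{vn_g}+2\sqrt{\kappa_g}.$$

This implies $\hat v(\theta)\le v$. Hence $\Pr(\inf\hat v>v^*+\epsilon)\le2\delta$ for every $\epsilon>0$. Let $\epsilon\downarrow0$. □

The next lemma shows that even an overfitted model has a training level that some mixture nearly attains on the population. The corresponding single-distribution phenomenon appears in Shalev-Shwartz et al. (2010).

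**Lemma A.6 (The Level Is Not Too Low).** *Let $b$ be as in Algorithm 1. With probability at least $1-3\delta$, (7) holds and some mixture $\mu^\circ$ satisfies $D_1(x(\mu^\circ),b)\le4\Delta$.*

*Proof.* **Step 1: A fixed weight.** Fix $w\in\mathbb R_+^{\mathcal C}$. Run the online rule on the first sample with weights $\phi_1(w(z_t))$. By (5), applied to $\phi_2(w)$, and then by (3), with probability at least $1-\delta$,

$$\begin{aligned}\inf_\mu\langle x(\mu),\phi_3(w)\rangle&\le\sum_tP[\phi_3(w)\,\ell(\mu_t;\cdot)]\\&\le\sum_t\phi_2(w(z_t))\,\ell(\mu_t;z_t)+\log\tfrac1\delta\\&\le\inf_\theta\langle\hat x(\theta),w\rangle+\Delta.\end{aligned}\tag{9}$$

**Step 2: Unattainable levels.** For $v\in[0,1]$, put $\bar b_g(v)=(\sqrt{vN_g}+3\sqrt{\kappa_g})^2$. Call $v$ *bad* if $\inf_\mu D_3(x(\mu),\bar b(v))>\Delta$. This property does not depend on the sample.

Sion's theorem allows the minimum and supremum of a continuous convex-concave function on convex sets to be interchanged when the minimizing set is compact. Apply it to the closure of $\{x(\mu)\}\subset\mathbb R^{\mathcal C}$. Taking the closure does not change the infimum, since $D_3$ is continuous in $x$. Each bad $v$ therefore has a deterministic $a\ge0$ with

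$$\inf_\mu\langle x(\mu),\phi_3(w_a)\rangle>\langle a,\bar b(v)\rangle+\Delta.$$

Let $E_v$ be the event that some $\theta$ satisfies $\hat x(\theta)[g]\le\bar b_g(v)$ for all $g$. For bad $v$, this event contradicts (9) with $w=w_a$, so $\Pr(E_v)\le\delta$. The events $E_v$ increase with $v$. Their union over all bad $v$ thus also has probability at most $\delta$.

**Step 3: The observed level.** Work on (7) and outside that union, and write $\hat v=\hat v(\theta_T)\le1$. Then

$$\hat x(\theta_T)[g]\le\big(\sqrt{\hat vn_g}+2\sqrt{\kappa_g}\big)^2\le\bar b_g(\hat v)\le b_g.$$

So $E_{\hat v}$ occurs, and $\hat v$ is not bad. It follows that $\inf_\mu D_1(x(\mu),b)\le3\Delta<4\Delta$. □

*Proof of Theorem 3.2.* Condition on a first sample satisfying Lemma A.6. Write $\ell_t=\ell(\mu_t;\cdot)$, $\ell^\circ=\ell(\mu^\circ;\cdot)$ and $u=\log(1/\delta)$. The functions $W_t$, $\ell_t$ and $f_t$ are determined before $z'_t$ is drawn.

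**Step 1: Compare with $\mu^\circ$.** Apply (5), then (3) with $\omega_t=\phi_2(W_t(z'_t))$, and then (6). With probability at least $1-2\delta$,

$$\begin{aligned}\sum_tP[\phi_4(W_t)\ell_t]&\le\sum_t(\phi_3(W_t)\ell_t)(z'_t)+u\\&\le\sum_t(\phi_2(W_t)\ell^\circ)(z'_t)+d+u\\&\le\sum_tP[\phi_1(W_t)\ell^\circ]+d+2u\\&\le\frac1n\sum_t\langle a_t,b\rangle+4\Delta+d+2u.\end{aligned}\tag{10}$$

The last line uses $W_t=w_{a_t}$ and $D_1(x(\mu^\circ),b)\le4\Delta$.

**Step 2: Bound the total weight.** The update can be rewritten as

$$h_{t,g}-h_{t-1,g}=a_{t,g}\big(\mathbf 1_g(z'_t)f_t(z'_t)-b_g/n\big).$$

Let $H_t=\sum_gh_{t,g}$, so that $H_0\le\Delta$. Since $W_tf_t=\phi_6(W_t)\ell_t$, inequality (6) gives, with probability at least $1-\delta$,

$$H_n\le\Delta+\sum_tP[\phi_5(W_t)\ell_t]+u-\frac1n\sum_t\langle a_t,b\rangle.$$

We also have

$$\phi_4(w)-\phi_5(w)=\frac{w^2}{(1+4w)(1+5w)}\ge\phi_6(w)^2.$$

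Adding (10) therefore yields

$$H_n+\sum_tP[\phi_6(W_t)^2\ell_t]\le5\Delta+d+3u\le8\Delta.\tag{11}$$

**Step 3: Construct the discount.** Put

$$x_c=\sum_tP[\mathbf 1_c\ell_t]=x_c(\bar\mu),\qquad y_c=\sum_tP[\mathbf 1_cf_t],\qquad r_c=1-\frac{y_c}{x_c},$$

with $r_c=0$ if $x_c=0$. Because $\ell_t-f_t=6\phi_6(W_t)\ell_t$, Cauchy–Schwarz gives

$$(x_c-y_c)^2\le36\,x_c\sum_tP[\mathbf 1_c\,\phi_6(W_t)^2\ell_t].$$

Divide by $x_c$ where it is positive and sum over cells. By (11), $\operatorname{cost}(r,\bar\mu)\le288\Delta$.

**Step 4: Bound each group.** Inequality (11) gives $h_{n,g}/h_{0,g}\le8e^{\kappa_g}$. The factor $\Delta$ cancels here, which is why complexity does not enter the per-group term. As $\kappa_g\ge\log8$, taking logarithms gives

$$\sum_t\log\big(1+\eta_g(\mathbf 1_gf_t)(z'_t)\big)\le\eta_gb_g+2\kappa_g.$$

Apply (5) with constant weight $\eta_g$, functions $\mathbf 1_gf_t$ and deviation $\kappa_g$. With probability at least $1-\delta$, every group satisfies $\phi_1(\eta_g)\,y[g]\le\eta_gb_g+3\kappa_g$. Hence

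$$y[g]\le b_g+4\sqrt{\kappa_gb_g}+3\kappa_g\le\big(\sqrt{b_g}+2\sqrt{\kappa_g}\big)^2.$$

By (7), $\sqrt{b_g}\le\sqrt{\hat v(\theta_T)N_g}+5\sqrt{\kappa_g}$. Since $y[g]=N_gL_g^r(\bar\mu)$, the stated bound follows. The total failure probability is $3\delta+2\delta+\delta+\delta=7\delta$.

For convex losses, replacing $\bar\mu$ by its mean does not increase the loss at any $z$. It therefore increases neither the cost of $r$ nor any $L_g^r$. The final assertion follows from Lemma A.5. □

### A.5 Sharing the Cost

*Proof of Corollary 3.3.* Put $f=r\,\ell(\theta;\cdot)$. Then $e_g=\mathbb E[f\mid g]$, and $\|f\|^2\le B/n$ in $L^2(P)$.

**(a)** Cauchy–Schwarz gives $(p_ge_g)^2\le P[\mathbf 1_gr^2\ell]\,p_gL_g$. Equivalently, $N_ge_g^2/L_g\le nP[\mathbf 1_gr^2\ell]$. Sum over the disjoint groups and use $L_g\le1$.

**(b)** Let $f_k$ be the conditional expectation of $f-P[f]$ given dimension $k$. Put

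$$S=\sum_k\|f_k\|^2=\sum_gp_g(e_g-P[f])^2.$$

Each $f_k$ is centered. So for $j\ne k$, Cauchy–Schwarz gives

$$\langle f_k,f_j\rangle=\sum_{g,g'}\big(P(g\cap g')-p_gp_{g'}\big)f_k(g)f_j(g')\le\chi_{kj}\|f_k\|\|f_j\|.$$

Using $2\|f_k\|\|f_j\|\le\|f_k\|^2+\|f_j\|^2$, we obtain $\|\sum_kf_k\|^2\le\Lambda S$. Each $f_k$ is an orthogonal projection of $f$, so

$$S=\Big\langle f,\sum_kf_k\Big\rangle\le\|f\|\sqrt{\Lambda S}.$$

Thus $nS\le\Lambda B$. The claim follows because $P[f]\le\sqrt{B/n}$.

**(c)** We have $\sum_gq_ge_g=P[f\,dQ/dP]\le\|f\|\,\|dQ/dP\|$, and $\|dQ/dP\|^2=1+\chi^2(Q\|P)$. □

### A.6 Lower Bounds

A sample is a triple $z=(c,j,y)\in\mathcal C\times[J]\times\{-1,0,1\}$. Define

$$\ell(\theta;z)=\mathbf 1\{y\ne0\}\,\psi(y\theta_j),\qquad \psi(s)=\begin{cases}(2+s)/4,&s\ge-1,\\ (s+3)_+^2/16,&s<-1.\end{cases}$$

This loss is convex, nonnegative, $1/4$-Lipschitz and $1/8$-smooth. It is at most $3/4$ on $\Theta=[-1,1]^J$, and Lemma A.4 gives $d=J/8$. It is affine on $\Theta$, so any mixture may be replaced by its mean. We use Assouad's method and the second-moment method (Tsybakov, 2009).

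*Proof of Theorem 3.4(a).*

**Step 1: The instances.** Fix $\sigma\in\{\pm1\}^J$. Given the cell $c$, draw $j$ uniformly. Let $y\ne0$ with probability

$$\alpha_c=\frac{4v}{2-\gamma_c}\in\Big[2v,\frac{8v}3\Big].$$

Conditionally on $y\ne0$, let $y$ have mean $-\gamma_c\sigma_j$. The risk in cell $c$ is then

$$v+\frac{\alpha_c\gamma_c}4\,U(\theta),\qquad U(\theta)=1-\frac{\langle\sigma,\theta\rangle}J\in[0,2].$$

Hence $v^*=v$, attained at $\theta=\sigma$. Every group has excess risk at least $\frac v2U(\theta)\,\mathbb E[\gamma\mid g]$.

**Step 2: The signs cannot be recovered.** For $\gamma\le1/2$, we have $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Two instances differing in one sign therefore have $n$-sample KL divergence at most

$$\frac nJ\,\mathbb E[3\alpha\gamma^2]\le\frac{8nv\,\mathbb E\gamma^2}J\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\sigma$, this gives $\mathbb E[\sigma_j\hat\theta_j]\le1/2$ for each $j$. Some $\sigma$ thus has $\mathbb EU(\hat\theta)\ge1/2$. Since $U\le2$, it follows that $\Pr(U(\hat\theta)\ge1/4)\ge1/7$. On this event the claimed bound holds for every group. □

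*Proof of Theorem 3.4(b).*

**Step 1: The instances.** Under $P_0$, let $y$ be independent of the cell, with $P_0(y=1)=P_0(y=-1)=v$. Both $P_0$ and the assumed guarantee are invariant under $(y,\theta)\mapsto(-y,-\theta)$. We may therefore assume that $E=\{\hat\theta\ge0\}$ has $P_0^n(E)\ge1/2$.

For each $g$, put

$$\beta_g=\frac{3\varepsilon_g}v(\mathbf 1_g-p_g)\in\Big[-\frac16,\frac13\Big].$$

Let $Q_g$ have density $1+\beta_g(c)s(y)$ with respect to $P_0$, where

$$s(1)=3,\qquad s(-1)=-1,\qquad s(0)=-\frac{2v}{1-2v}.$$

We have $\mathbb E_0s=0$ and $\mathbb E_0s^2\le12v$, and the density is at least $1/2$. In particular, $Q_g$ has the prescribed cell probabilities.

Under $Q_g$, the risk in cell $c$ is $v+v\beta_g(c)(1+\theta)$. Taking $\theta=-1$ shows that $v^*\le v$. Every $\theta\ge0$ has $L_g(\theta)\ge v+3\varepsilon_g/2$, so $Q_g^n(E)\le\delta$.

**Step 2: A mixture of alternatives.** Write $S_g=N_g\varepsilon_g^2/v$ and $\lambda_g=dQ_g^n/dP_0^n$. Then

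$$\mathbb E_0[\lambda_g\lambda_{g'}]=\big(1+\mathbb E_0[s^2]\,\mathbb E_0[\beta_g\beta_{g'}]\big)^n.$$

For $g=g'$, this is at most $e^{108S_g}$. For $g\ne g'$, it is at most $1$, because distinct groups are disjoint or independent.

Let $Z=\sum_ge^{-108S_g}$, and mix the laws $Q_g^n$ with weights $e^{-108S_g}/Z$. The mixture has $\chi^2$-divergence at most $1/Z$ from $P_0^n$, and it gives $E$ probability at most $\delta$. Therefore

$$\frac14\le\frac12-\delta\le\frac1{2\sqrt Z},$$

and so $Z\le4$.

**Step 3: Dependence on confidence.** For $t\ge-1/2$, we have $(1+t)^{-1}\le1-t+2t^2$. This gives $\mathbb E_0[1/\lambda_g]\le e^{216S_g}$. By Cauchy–Schwarz,

$$\tfrac14\le P_0^n(E)^2\le Q_g^n(E)\,\mathbb E_0[1/\lambda_g]\le\delta e^{216S_g}.$$

Together with Step 2, this yields $\sum_ge^{-324S_g}\le4\delta Z\le16\delta\le\sqrt\delta$. Squaring gives $\sum_ge^{-648S_g}\le\delta$. □
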